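\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[algo2e,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\local}{\textsc{Local}}
\newcommand{\sparsify}{\textsc{Sparsify}}
\newcommand{\probe}{\textsc{Probe}}
\newcommand{\thin}{\textsc{Thin}}
\newcommand{\rnd}[1]{\left\langle #1\right\rangle}

\title{Deterministic 5-Ruling Sets in $O(\log\log\log n)$ MPC Rounds\\ with Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a \emph{deterministic} $O(\log\log\log n)$-round algorithm that computes a $5$-ruling set of any graph in the Massively Parallel Computation model with $O(n^\delta)$ memory per machine, for any constant $\delta>0$. Vertices of degree at most $n^{\gamma}$, for a constant $\gamma=\gamma(\delta)>0$, end up within distance $4$ of the output. On general graphs, the published algorithms for any constant distance take $\log^{\Omega(1)} n$ rounds, even with randomness. More generally, for $5\le\beta\le\log n$ we compute a $\beta$-ruling set deterministically in $O(1+\log(\log\log n/\log\beta))$ rounds, which is constant for $\beta=\log^{\eps}n$. The algorithms use $O(m+n^{1+\delta})$ total memory. Local computation respects the memory bound but takes exponential time. The main step covers part of the graph in $O(1)$ rounds so that, in what remains, balls of about twice the previous radius fit on one machine.
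\end{abstract}

\section{Introduction}
A \emph{$\beta$-ruling set} of a graph is an independent set $I$ such that every vertex is within $\beta$ hops of $I$. The case $\beta=1$ is the maximal independent set (MIS) problem. In the Massively Parallel Computation (MPC) model with linear memory per machine, ruling sets with $\beta\ge2$ are well understood. Pai and Pemmaraju~\cite{PP22} computed a $2$-ruling set deterministically in $O(\log\log n)$ rounds. Constant rounds were then achieved with randomness by Cambus, Kuhn, Pai, and Uitto~\cite{CKPU23}, and without it by Giliberti and Parsaeian~\cite{GP24}.

Pai and Pemmaraju asked whether a deterministic $\poly(\log\log n)$-round $2$-ruling set algorithm exists when the memory is \emph{sublinear}. Progress in this regime has been slower. For constant $\beta$, the best published bounds on graphs of maximum degree $\Delta$ are $O(\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n)$ rounds with randomness~\cite{KPP20} and $O(\log^{1/(2^\beta-1)}\Delta\cdot\log\log\Delta+\log\log n)$ rounds without~\cite{JKPS25}. A larger $\beta$ lowers the exponent, but on general graphs both bounds remain a power of $\log n$.

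We show that at distance $5$ the complexity is at most triple-logarithmic. In both theorems below, $\delta\in(0,1)$ is any constant, each machine has $O(n^\delta)$ words, the total memory is $O(m+n^{1+\delta})$ words, and the running time of local computation is unrestricted.

\begin{theorem}\label{thm:main}
There is a deterministic MPC algorithm that computes a $5$-ruling set $I$ of any $n$-vertex graph in $O(\log\log\log n)$ rounds. Moreover, for a constant $\gamma=\gamma(\delta)>0$, every vertex of degree at most $n^\gamma$ is within distance $4$ of $I$.
\end{theorem}

\begin{theorem}\label{thm:tradeoff}
For every $\beta$ with $5\le\beta\le\log n$, there is a deterministic MPC algorithm that computes a $\beta$-ruling set of any $n$-vertex graph in
\[
O\left(1+\log\frac{\log\log n}{\log\beta}\right)
\]
rounds. In particular, for every constant $\eps>0$, a $(\log^\eps n)$-ruling set can be computed in $O(1)$ rounds.
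\end{theorem}

Theorem~\ref{thm:main} is exponentially faster than the bound requested in~\cite{PP22}, but its distance is $5$ rather than $2$. We do not settle the question for $\beta=2$.

A $T$-round \local\ algorithm can be simulated in $O(\log T)$ MPC rounds by graph exponentiation~\cite{LW10}, provided that balls of radius $T$ fit on a machine. The difficulty is that when $\Delta=n^{\Omega(1)}$, a ball of constant radius may already be the whole graph. Our main idea is to reduce the \emph{growth} of balls instead of the degree. Suppose that balls of radius about $k$ have been collected. That is enough to run $k$ phases of the \sparsify\ step of Kothapalli and Pemmaraju~\cite{KP12}, which splits the graph into stars whose centers induce a graph of degree roughly $\Delta^{1/k}$. One round of Luby's algorithm on the centers then covers every star that is adjacent to many more than $\Delta^{3/k}$ stars. In the uncovered graph, a ball of radius $R$ has roughly at most $\Delta\cdot\Delta^{3R/k}$ vertices: the full degree is paid only once. So we can double $k$ and repeat. After $O(\log\log\log n)$ doublings, the balls are large enough to simulate a $\poly(\log\log n)$-round \local\ algorithm that finishes the job.

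\subsection{The MPC and \local\ Models}
In the MPC model~\cite{KSV10,GSZ11}, the $n$ vertices and $m$ edges of the input are spread over machines with $O(n^\delta)$ words of memory each. A word has $O(\log n)$ bits. In each synchronous round, a machine computes on its own data and then sends and receives $O(n^\delta)$ words in total. Sorting, prefix sums, broadcast, and aggregation take $O(1)$ rounds deterministically~\cite{GSZ11}. We use these primitives freely, for instance to rename the vertices $1,\dots,n$ and to find all vertices within a constant distance of a given set. Our local computations fit in the local memory. One of them, the search for a hash function in Lemma~\ref{lem:seed}, takes exponential time.

In the \local\ model~\cite{Lin92}, the vertices are processors that exchange messages of arbitrary size along the edges in synchronous rounds. Every vertex knows $n$, its own identifier, and those of its neighbors.

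\subsection{Other Related Work}
Baumecker, Latypov, Maus, and Uitto~\cite{BLMU26} give a randomized $O(\log\log\log n)$-round algorithm for $2$-ruling sets in the sublinear regime when the arboricity is at most $2^{\poly(\log\log n)}$. They also cover vertices by applying Luby's step~\cite{Lub86} to many nearby candidates. Czumaj, Davies, and Parter~\cite{CDP21} compute an MIS deterministically in $O(\log\log\Delta+\log\log\log n)$ rounds when $\Delta=2^{\log^{o(1)}n}$. They use a pseudorandom generator found by exhaustive search, and Lemma~\ref{lem:seed} is a variant of that method. Czumaj et al.~\cite{CJJLW26} point out that the known ruling set algorithms for general graphs either take superconstant rounds or are not fully scalable. Theorem~\ref{thm:tradeoff} has neither drawback when $\beta=\log^\eps n$.

Several of our ingredients adapt earlier ideas. Repeated square-root reductions of the degree are due to Gfeller and Vicari~\cite{GV07}. Letting each cluster nominate a maximal separated set resembles the ruling set lemma for bounded local independence in Flin et al.~\cite{FGHMN26}. Alternating exponentiation with a step that makes room for more exponentiation is in the spirit of the connectivity algorithm of Andoni et al.~\cite{ASSWZ18}.

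The known lower bounds come from lifting~\cite{GKU19,CDP21} the \local\ bounds of Balliu, Brandt, and Olivetti~\cite{BBO22}, which hold for every constant $\beta$. Under the 1-vs-2 cycles conjecture, \emph{component-stable} algorithms need $\Omega(\log\log\log n)$ rounds if randomized and $\Omega(\log\log n)$ rounds if deterministic; see~\cite{GP24} for the statement with $\beta=2$. Theorem~\ref{thm:main} matches the first bound and is exponentially below the second. This is no contradiction, because our machines agree on a global seed, so the algorithm is not component-stable.

\subsection{Technical Preliminaries}
We use the standard Chernoff bounds. One form we need is that a sum $X$ of independent indicator variables satisfies $\Pr[X\ge a]\le2^{-a}$ whenever $a\ge6\,\mathbb{E}[X]$. We also use two published results.

\begin{lemma}[{\cite[Corollary 3.34]{Vad12}}]\label{lem:hash}
For all $a,b,k$ there is a $k$-wise independent family of functions $\{0,1\}^a\to\{0,1\}^b$ whose members are described by $k\cdot\max\{a,b\}$ bits and can be evaluated in $\poly(a,b,k)$ time.
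\end{lemma}

\begin{lemma}[\cite{Gha16,RG20}]\label{lem:mis}
On graphs with at most $n$ vertices and maximum degree $\poly(\log n)$, a randomized \local\ algorithm computes an MIS in $\poly(\log\log n)$ rounds with probability at least $1-n^{-7}$.
\end{lemma}

\noindent
The algorithm of Lemma~\ref{lem:mis} uses $\poly(\log n)$ random bits per vertex and polynomial local space.

\paragraph*{Notation:}
Logarithms are to base $2$, and $n$ is assumed to be sufficiently large. We write $N(v)$ for the neighbors of $v$, $N^+(v)=N(v)\cup\{v\}$, and $N^+(A)=\bigcup_{v\in A}N^+(v)$. A set $A$ is \emph{dominating} if $N^+(A)$ contains all vertices. For $x>0$, let $\rnd{x}=\min\{1,2^{\lceil\log x\rceil}\}$, so that $\min\{1,x\}\le\rnd{x}\le2x$.

We fix a small constant $\eta>0$ and put
\[
B=\lfloor n^\eta\rfloor,\qquad \gamma=\eta/14 .
\]
Every local computation below uses space $B^{O(1)}$, with an absolute constant in the exponent. We choose $\eta<1/10$ so that this space is at most $n^\delta$.

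The \emph{$r$-ball} of $v$ is the set of vertices within distance $r$ of $v$. The \emph{$r$-view} of $v$ is this ball together with the adjacency lists of its vertices. The output of an $r$-round \local\ algorithm at $v$ is determined by the $r$-view of $v$ and the random bits of the vertices in its $r$-ball.

\begin{lemma}[Graph exponentiation~\cite{LW10}]\label{lem:gather}
Let $1\le r\le R$, and suppose that every $R$-ball of a graph has at most $B$ vertices. If the $r$-view of each vertex is stored on a machine, then all $R$-views can be collected in $O(1+\log(R/r))$ rounds with $O(nB^3)$ total memory. The $1$-views can be collected in $O(1)$ rounds.
\end{lemma}
\begin{proof}
To pass from radius $r$ to radius $r'\le\min\{2r,R\}$, each vertex fetches the $r$-views of the vertices in its $(r'-r)$-ball. A view has $O(B^2)$ words. By symmetry of distances, each vertex sends and receives at most $B$ views. The $1$-views are obtained in the same way from the adjacency lists.
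\end{proof}

\section{Deterministic Ruling Set Algorithms}
The proof of Theorem~\ref{thm:main} has four parts. (i)~We show that random choices can be fixed in $O(1)$ rounds whenever each bad event can be checked on one machine. (ii)~We develop two sparsification tools. (iii)~We give a $\poly(\log\log n)$-round randomized \local\ algorithm for $4$-ruling sets. (iv)~We reduce the growth of the graph until this algorithm can be simulated. Theorem~\ref{thm:tradeoff} is proved in Section~\ref{sec:tradeoff}.

\subsection{Fixing Random Bits via Limited Dependence}
Give each vertex a \emph{tape} of $B$ bits. A \emph{test} is a string of at most $B^3$ bits that designates at most $B$ vertices. Fix a predicate, computable in space $B^{O(1)}$, which takes a test and the tapes of its designated vertices and says whether the test \emph{fails}. Call a test \emph{safe} if it fails with probability at most $n^{-5}$ when the tapes are independent and uniform.

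\begin{lemma}\label{lem:seed}
Suppose that at most $n^3$ safe tests are given, each stored on a single machine. In $O(1)$ rounds, the machines can deterministically agree on tapes for all vertices such that no given test fails.
\end{lemma}
\begin{proof}
Let $t=B^3+1$ and $\sigma=\lceil4\log n\rceil$. A \emph{seed} is a string in $\{0,1\}^\sigma$, so the number $M$ of seeds satisfies $n^4\le M\le2n^4$. Draw a function
\[
g\colon\{0,1\}^\sigma\times\{1,\dots,n\}\to\{0,1\}^B
\]
from a $tB$-wise independent family. By Lemma~\ref{lem:hash}, $g$ has a description of $O(B^5)$ bits. The seed $s$ gives vertex $v$ the tape $g(s,v)$.

Fix a safe test. Any $t$ distinct seeds give its designated vertices independent uniform tapes. Hence the probability that the test fails under at least $t$ seeds is at most
\[
\binom{M}{t}n^{-5t}\le(2/n)^t<2^{-t}.
\]
There are fewer than $2^t$ possible tests. So there is a function $g$ in the family for which \emph{every} safe test fails under fewer than $t$ seeds. This property does not depend on the input, and it can be checked in space $B^{O(1)}$ by enumerating tests, tapes, and seeds. Each machine finds the lexicographically first such $g$ without communication.

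It remains to choose the seed, which we do by conditional expectations as in~\cite{CPS16,PP22}. For a prefix $x$, let $\Psi(x)$ be the average number of given tests that fail, over all seeds that extend $x$. For the empty prefix, $\Psi\le n^3t/M<1$. We extend the prefix by up to $\lfloor(\delta/2)\log n\rfloor$ bits at a time. For each of the at most $n^{\delta/2}$ extensions, every machine counts the failing pairs of a test it stores and a seed with that prefix. These vectors of counts are added along a tree of fan-in $n^{\delta/2}$ and constant depth. The extension with the smallest count is broadcast, and it does not increase $\Psi$. After $O(1/\delta)$ extensions the seed is complete. Then $\Psi$ is an integer less than $1$, so no test fails.
\end{proof}

We will mostly apply Lemma~\ref{lem:seed} with one test per vertex $v$, namely a view of $v$ whose ball has at most $B$ vertices. Such a view has $O(B^2\log n)$ bits. The predicate simulates a \local\ procedure on the view and checks a bad event at $v$. Once the tapes are fixed, the output at $v$ is computed from the same view.

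\subsection{Two Sparsification Tools}
Both tools are versions of \sparsify~\cite{KP12,BKP14}. The first reduces the degree to a small power of $n$ at the cost of one hop. Deterministic sparsification by repeated subsampling also appears in~\cite{CDP20,GP24}.

\begin{lemma}\label{lem:dom}
In $O(1)$ rounds we can deterministically compute a dominating set $Z$ of $G$ such that $G[Z]$ has maximum degree at most $n^\gamma$.
\end{lemma}
\begin{proof}
Let $q$ be the power of two with $n^{\gamma/5}\le q<2n^{\gamma/5}$. We first describe a \emph{subsampling step}, which replaces a set $A$ by a subset $A'$. For each vertex $v$ with $d=|N(v)\cap A|\ge q^2$, split $N(v)\cap A$ into chunks of size at least $q^2$ and less than $2q^2\le B$. Keep each vertex of $A$ with probability $1/q$. A chunk of size $c$ is a test, which fails unless between $c/(2q)$ and $2c/q$ of its vertices are kept. It fails with probability at most $2e^{-q/8}$, so it is safe. By Lemma~\ref{lem:seed} we obtain $A'$ in $O(1)$ rounds such that, for every vertex $v$,
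\[
\frac{d}{2q}\le|N(v)\cap A'|\le\frac{2d}{q}\qquad\text{whenever } d=|N(v)\cap A|\ge q^2.
\]

Start with $X=V(G)$ and $Z=\emptyset$. Run the following phase for $i=\lceil\log_qn\rceil,\dots,4,3$, maintaining that $G[X]$ has maximum degree at most $q^{i+1}$ when phase $i$ starts. Set $A=X$ and apply $i-2$ subsampling steps. Then add $A$ to $Z$ and delete $N^+(A)$ from $X$. Note that $i=O(1)$.

By induction on $\ell\le i-2$, after $\ell$ steps every $v\in X$ has at most $q^{i+1}(2/q)^\ell$ neighbors in $A$. Here we use that this bound is at least $q^2$. So at the end of the phase, $G[A]$ has maximum degree at most $2^{i-2}q^3\le q^4$.

If $v$ has at least $q^i$ neighbors in $X$, then after $\ell\le i-2$ steps it has at least $q^i/(2q)^\ell$ neighbors in $A$. Here we use that this bound is at least $q^2$ for $\ell\le i-3$. So $v$ has a neighbor in the final set $A$ and is deleted, which maintains the degree bound.

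After the last phase, $G[X]$ has maximum degree less than $q^3$, and we add $X$ to $Z$. The set $Z$ is dominating, and there are no edges between parts of $Z$ that were added at different times. Hence $G[Z]$ has maximum degree at most $q^4\le n^\gamma$.
\end{proof}

The second tool is a randomized \local\ procedure $\probe(F,D,k)$. Its input is a graph $F$ with at most $n$ vertices, a degree bound $D\ge1$, and an integer $1\le k\le\log n$. Put
\[
D_i=D^{1-i/k},\qquad E=120\,D^{1/k}\log n,\qquad L(D,k)=2^{29}D^{3/k}\log^4n .
\]
\begin{enumerate}
\item Initially all vertices are active. In phase $i=1,\dots,k$, each active vertex joins a set $S$ with probability $p_i=\rnd{10\log n/D_i}$. The vertices that join and their neighbors become inactive.
\item Each vertex of $S$ marks itself with probability $p$, where $p$ is the power of two with $1/(4E)<p\le1/(2E)$. Let $J$ be the set of marked vertices that have no marked neighbor.
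\end{enumerate}
Membership in $S$ is known after $k$ rounds, and membership in $J$ after $k+1$ rounds.

\begin{lemma}\label{lem:probe}
The set $S$ is always dominating in $F$, and $J$ is always independent. Suppose that $F$ has maximum degree at most $D$, and that at most $n$ subsets of $S$ are chosen before step~2. Then with probability at least $1-n^{-7}$, each chosen subset with more than $L(D,k)$ elements contains a vertex of $J$.
\end{lemma}
\begin{proof}
Since $D_k=1$, we have $p_k=1$, so $S$ is dominating. Independence of $J$ is immediate.

Suppose that each active vertex has at most $D_{i-1}$ active neighbors when phase $i$ starts. An active vertex with more than $D_i$ active neighbors stays active with probability at most $(1-p_i)^{D_i}\le n^{-10}$. The expected number of neighbors of an active vertex that join $S$ in this phase is at most $p_iD_{i-1}\le E/6$. So this number exceeds $E$ with probability at most $2^{-E}\le n^{-10}$. Vertices that join in different phases are not adjacent. By a union bound over vertices and phases, $F[S]$ has maximum degree at most $E$ with probability at least $1-n^{-8}$.

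Condition on such an $S$, and let $A\subseteq S$ have more than $L(D,k)\ge160E^3\log n$ elements. A $2$-ball of $F[S]$ has at most $2E^2$ vertices. So we can greedily select $|A|/(2E^2)$ or more vertices of $A$ whose closed neighborhoods in $F[S]$ are disjoint. These vertices join $J$ independently, each with probability at least $p(1-pE)\ge1/(8E)$. Thus $A$ misses $J$ with probability at most $\exp(-|A|/(16E^3))\le n^{-10}$. A union bound over the chosen subsets completes the proof.
\end{proof}

\subsection{A \local\ Algorithm for 4-Ruling Sets}
The next algorithm does not try to reduce the degree. It reduces the number of \emph{clusters} adjacent to each vertex. The clusters are rebuilt in every iteration, so their radius does not accumulate.

\begin{lemma}\label{lem:local}
There is a randomized \local\ algorithm that runs for $T_0=\poly(\log\log n)$ rounds and computes a $4$-ruling set of any graph $F$ with at most $n$ vertices, with probability at least $1-n^{-5}$.
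\end{lemma}
\begin{proof}
We maintain an independent set $I$, the set $U$ of vertices at distance more than $4$ from $I$, and a partition of $U$ into clusters. Each cluster lies in the $3$-ball in $F$ of a vertex called its center, which need not belong to $U$. Let
\[
K_0=n,\qquad K_{j+1}=L(K_j,6)=2^{29}\sqrt{K_j}\,\log^4n .
\]
The invariant at the start of iteration $j$ is
\begin{equation}\label{eq:inv}
\text{for every $v\in U$, the set $N^+(v)\cap U$ meets at most $K_j$ clusters.}
\end{equation}
It holds for $j=0$ with $I=\emptyset$ and singleton clusters. Iteration $j$ has three steps.
\begin{enumerate}
\item The center of each cluster $C$ greedily chooses a maximal set $W_C\subseteq C$ whose vertices have pairwise distance at least $3$ in $F[U]$. Let $W=\bigcup_CW_C$.
\item Run $\probe(F[W],K_j,6)$ to obtain $S$ and $J$. Each $u\in U$ lets $s(u)$ be a nearest vertex of $S$ in $F$, breaking ties by identifier.
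\item Add $J$ to $I$ and remove from $U$ all vertices within distance $4$ of $J$. Group the remaining vertices $u$ into new clusters according to $s(u)$, which is the center.
\end{enumerate}

By maximality, every $u\in U$ is within distance $2$ of $W$. Since $S$ is dominating in $F[W]$, the vertex $s(u)$ is within distance $3$ of $u$. So the new clusters have the required radius, and each iteration takes $O(1)$ rounds. The set $I$ stays independent because $J\subseteq U$ is independent.

The closed neighborhood of a vertex of $U$ contains at most one vertex of each $W_C$, since two such vertices would be at distance at most $2$ in $F[U]$. By~\eqref{eq:inv}, $F[W]$ therefore has maximum degree at most $K_j$. For $v\in U$, let
\[
A_v=\{s(u):u\in N^+(v)\cap U\},
\]
where $U$ is taken before step~3. These sets are determined before the marking step of \probe, and every vertex of $A_v$ is within distance $4$ of $v$. By Lemma~\ref{lem:probe}, with probability at least $1-n^{-7}$, every $v$ with $|A_v|>K_{j+1}$ is removed in step~3. This gives~\eqref{eq:inv} for iteration $j+1$.

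By induction, $K_j\le(2^{29}\log^4n)^2\,n^{2^{-j}}$. So after $\lceil\log\log n\rceil$ iterations we have $K_j=O(\log^8n)$. Now perform step~1 once more, compute an MIS of $F[W]$ by Lemma~\ref{lem:mis}, and add it to $I$. Every vertex of $U$ is within distance $3$ of this MIS, and every other vertex is already within distance $4$ of $I$. The total failure probability is $O(n^{-7}\log\log n)\le n^{-5}$. Each subroutine is cut off at its prescribed round and space bounds, so the algorithm is well defined for all tapes.
\end{proof}

\subsection{Reducing the Growth of Balls}
Let $D=n^\gamma$. The following lemma is the main step.

\begin{lemma}\label{lem:growth}
Let $F$ be a graph with at most $n$ vertices and maximum degree at most $D$, and let $2\le k\le T_0$. Suppose that all $(k+4)$-balls of $F$ have at most $B$ vertices and that the $(k+4)$-views have been collected. In $O(1)$ rounds we can deterministically compute an independent set $J$ with the following property. Let $F'$ be the subgraph induced by the vertices at distance more than $4$ from $J$ in $F$. Then for every integer $R\ge0$, each $R$-ball of $F'$ has at most
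\[
(D+1)\,L(D,k)^R
\]
vertices. In particular, all $(2k+4)$-balls of $F'$ have at most $B$ vertices.
\end{lemma}
\begin{proof}
Write $L=L(D,k)$ and consider $\probe(F,D,k)$. For a vertex $v$, let $A_v$ be the set of vertices of $S$ within distance $3$ of $v$ in $F$. The bad event at $v$ is that $|A_v|>L$ and $A_v\cap J=\emptyset$. It is determined by the $(k+4)$-view of $v$ and the tapes in its $(k+4)$-ball. By Lemma~\ref{lem:probe}, it has probability at most $n^{-7}$. Using Lemma~\ref{lem:seed}, we fix tapes for which no bad event occurs and compute the resulting sets $S$ and $J$.

Since $S$ is dominating, we may choose a center $c(u)\in S\cap N^+(u)$ for every vertex $u$ of $F'$. As $u$ is at distance more than $4$ from $J$, its center is at distance more than $3$ from $J$. Hence $A_{c(u)}\cap J=\emptyset$. The bad event at $c(u)$ does not occur, so
\[
|A_{c(u)}|\le L\qquad\text{for every vertex $u$ of $F'$.}
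\]
If $u$ and $u'$ are equal or adjacent in $F'$, then $c(u)$ and $c(u')$ are within distance $3$ in $F$, so $c(u')\in A_{c(u)}$. By induction on $R$, the vertices of an $R$-ball of $F'$ have at most $L^R$ distinct centers. Each center serves at most $D+1$ vertices, which proves the bound.

Finally, $2k+4\le4k$, so a $(2k+4)$-ball of $F'$ has at most
\[
(D+1)\,D^{12}\,(2^{29}\log^4n)^{4k}=n^{13\gamma+o(1)}
\]
vertices, where we used $k\le T_0=\poly(\log\log n)$. This is at most $B$, because $\eta=14\gamma$.
\end{proof}

\subsection{Deterministic 5-Ruling Sets}
Algorithm~\ref{alg:low} handles graphs of maximum degree at most $D=n^\gamma$.

\RestyleAlgo{boxruled}
\begin{algorithm2e}[ht]
\caption{\textsc{Deterministic-4-Ruling-Set}$(F)$, for maximum degree at most $n^\gamma$\label{alg:low}}
$I\leftarrow\emptyset$, $k\leftarrow2$\\
Collect the $6$-views of $F$\\
\While{$k<T_0$}{
Compute the independent set $J$ of Lemma~\ref{lem:growth}, and set $I\leftarrow I\cup J$\\
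Delete from $F$ all vertices within distance $4$ of $J$\\
$k\leftarrow2k$\\
Collect the $(k+4)$-views of $F$, starting from the previous views\\
}
Run the algorithm of Lemma~\ref{lem:local} on $F$, with tapes fixed by Lemma~\ref{lem:seed}, and add its output to $I$\\
\Return $I$
\end{algorithm2e}

\begin{lemma}\label{lem:low}
On graphs with at most $n$ vertices and maximum degree at most $n^\gamma$, Algorithm~\ref{alg:low} deterministically computes a $4$-ruling set in $O(\log\log\log n)$ rounds.
\end{lemma}
\begin{proof}
We claim that whenever the loop condition is checked, all $(k+4)$-balls of $F$ have at most $B$ vertices and the $(k+4)$-views have been collected. Initially this holds by Lemma~\ref{lem:gather}, since $(D+1)^6\le B$. Lemma~\ref{lem:growth} preserves the bound on the size of the balls.

After the deletion, each remaining vertex learns in $O(1)$ rounds which of the vertices mentioned in its view remain. Deleting vertices does not decrease distances, so it can compute its view of the old radius in the new graph. The new radius is less than twice the old one. By Lemma~\ref{lem:gather}, the new views are collected in $O(1)$ rounds. This proves the claim and shows that each iteration takes $O(1)$ rounds. There are $O(\log T_0)=O(\log\log\log n)$ iterations.

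When the loop ends, the views have radius at least $T_0+4$. Let the bad event at $v$ be that the output of the \local\ algorithm contains both $v$ and a neighbor of $v$, or contains no vertex within distance $4$ of $v$. This event is determined by the view of $v$ and the tapes in its ball. By Lemma~\ref{lem:local}, it has probability at most $n^{-5}$. So Lemma~\ref{lem:seed} yields a $4$-ruling set of the remaining graph in $O(1)$ rounds.

Every deleted vertex is within distance $4$ of $I$. The neighbors of each set $J$ are deleted before the next set is chosen, so $I$ is independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the dominating set $Z$ of Lemma~\ref{lem:dom}. By Lemma~\ref{lem:low}, compute a $4$-ruling set $I_1$ of $G[Z]$. Then $I_1$ is a $5$-ruling set of $G$.

Let $Y$ be the set of vertices that have degree at most $n^\gamma$ in $G$ and distance more than $4$ from $I_1$. Apply Lemma~\ref{lem:low} to $G[Y]$ to obtain $I_2$. There are no edges between $Y$ and $I_1$, so $I_1\cup I_2$ is independent, and it has both stated properties.

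The chunks in Lemma~\ref{lem:dom} occupy $O(m)$ words in total. The views and their exchange occupy $O(nB^3)=O(n^{1+\delta})$ words.
\end{proof}

\subsection{Trading Distance for Rounds}\label{sec:tradeoff}
If we can afford $O(b)$ hops, the degree can be reduced to roughly its $b$-th root in a constant number of \local\ rounds. For a graph $F$, a degree bound $D'\ge1$, and an integer $b\ge2$, the procedure $\thin(F,D',b)$ works as follows. Let $f=(D'+1)^{1/b}$. The \emph{level} of $v$ is
\[
\ell(v)=\min\{b,\lfloor\log_f|N^+(v)|\rfloor\}.
\]
Each vertex $v$ is sampled with probability $\rnd{10\log n/f^{\ell(v)}}$. A sampled vertex is \emph{kept} if it has no sampled neighbor of higher level. We say that \thin\ \emph{fails at $v$} if one of the following happens:
\begin{enumerate}
\item[(a)] $v$ has no neighbor of higher level, and no vertex of $N^+(v)$ is sampled;
\item[(b)] $v$ is kept and has more than $120f\log n$ kept neighbors.
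\end{enumerate}

\begin{lemma}\label{lem:thin}
If $F$ has maximum degree at most $D'$, then \thin\ fails at a given vertex with probability at most $2n^{-10}$. If it fails nowhere, then the kept vertices induce a graph of maximum degree at most $120f\log n$, and every vertex is within distance $2b+1$ of a kept vertex.
\end{lemma}
\begin{proof}
Let $\ell=\ell(v)$, so that $f^\ell\le|N^+(v)|<f^{\ell+1}$. If $v$ has no neighbor of higher level, then every vertex of $N^+(v)$ is sampled with probability at least $\min\{1,10\log n/f^\ell\}$. So (a) has probability at most $n^{-10}$. Adjacent kept vertices have the same level. The expected number of sampled neighbors of $v$ at level $\ell$ is at most $20f\log n$. So (b) has probability at most $2^{-120f\log n}\le n^{-10}$.

Suppose that there is no failure. The degree bound is the negation of (b). From any vertex, move to a neighbor of higher level for as long as possible, which takes at most $b$ steps. Since (a) does not occur, at most one more step reaches a sampled vertex. From there, move to a sampled neighbor of higher level for as long as possible. This takes at most $b$ steps and ends at a kept vertex.
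\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $\lambda=\log\log n$. If $\beta<\lambda^3$, then $\log(\lambda/\log\beta)=\Omega(\log\lambda)$, and Theorem~\ref{thm:main} gives the claim. So assume $\lambda^3\le\beta\le\log n$, and let $b=\lfloor\sqrt\beta\rfloor$.

\emph{Reducing the degree.}
Let $F_0=G[Z]$, with $Z$ from Lemma~\ref{lem:dom}, and let $d_0=n^\gamma$. For $j\ge0$, let $F_{j+1}$ be induced by the vertices kept by $\thin(F_j,d_j,b)$, and put $d_{j+1}=120(d_j+1)^{1/b}\log n$. If no call fails, then $F_j$ has maximum degree at most $d_j$. We have
\[
\log(d_{j+1}+1)\le\frac{\log(d_j+1)}{b}+\lambda+7,
\qquad\text{and hence}\qquad
\log(d_j+1)\le\frac{\log n}{b^{j}}+2\lambda+14 .
\]
So after $t=\lceil\lambda/\log b\rceil$ calls, $d_t=O(\log^2n)$.

\emph{Finishing.}
One round of Linial's color reduction~\cite{Lin92} gives a proper coloring $\chi$ of $F_t$ with $O(\log^6n)$ colors. Explicitly, take a prime $\pi>d_t\log n$ with $\pi=O(\log^3n)$. Read the bits of the identifier of $v$ as the coefficients of a polynomial $P_v$ over $\mathbb{F}_\pi$. Two such polynomials agree in at most $\log n$ points. So $v$ can take the color $(x,P_v(x))$ for a point $x$ at which $P_v$ differs from the polynomials of all its neighbors.

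Write the colors as integers with $t'=O(\lambda/\log b)$ digits in base $b$. We process the digits in the manner of~\cite{AGLP89,SEW13}, starting with all vertices of $F_t$ active. In step $i=0,\dots,t'-1$, a vertex $v$ becomes inactive if it has an active neighbor $u$ with a smaller $i$-th digit and
\[
\lfloor\chi(u)/b^{i+1}\rfloor=\lfloor\chi(v)/b^{i+1}\rfloor .
\]
By induction, adjacent active vertices have different values of $\lfloor\chi/b^{i+1}\rfloor$ after step $i$. So the final active set $I$ is independent. A vertex that becomes inactive in step $i$ reaches a vertex that survives this step in fewer than $b$ hops, by following neighbors with smaller $i$-th digits. By Lemma~\ref{lem:thin}, every vertex of $G$ is therefore within distance
\[
1+t(2b+1)+t'b=O(b\lambda)=O(\beta^{5/6})
\]
of $I$. This is at most $\beta$, since $\beta\ge\lambda^3$ and $n$ is large.

\emph{Implementation.}
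Failure of the first call to \thin\ at $v$ is determined by the $2$-view of $v$ in $F_0$ and the tapes in its $2$-ball. This ball has at most $(n^\gamma+1)^2\le B$ vertices. By Lemmas~\ref{lem:gather}, \ref{lem:seed}, and~\ref{lem:thin}, we compute $F_1$ without any failure in $O(1)$ rounds.

The remaining calls, their failure checks, and the finishing steps form a \local\ algorithm on $F_1$ with $T=O(\lambda/\log\beta)$ rounds. Since $b\ge\lambda^{3/2}-1$, a $T$-ball of $F_1$ has at most
\[
(d_1+1)^T\le2^{T\left((\log n)/b+\lambda+7\right)}=n^{o(1)}\le B
\]
vertices. We collect the $T$-views in $O(1+\log T)$ rounds by Lemma~\ref{lem:gather}. Let the bad event at $v$ be that one of the remaining calls fails at $v$. By considering the first call that fails anywhere, we see that this event has probability at most $2tn\cdot n^{-10}\le n^{-5}$. Lemma~\ref{lem:seed} fixes the tapes in $O(1)$ rounds so that no bad event occurs, and each vertex then computes its output from its view. The total is $O(1+\log T)$ rounds, and the memory bound is the same as in Theorem~\ref{thm:main}.
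\end{proof}

\section{Future Work}
The question of~\cite{PP22} for $\beta=2$ is not answered here. Lemma~\ref{lem:growth} bounds the number of stars adjacent to a star by looking three hops from its center. This puts the members of a discarded star four hops from the ruling set, so distances $2$ and $3$ need a different way to control growth. The fifth hop in Theorem~\ref{thm:main} comes only from Lemma~\ref{lem:dom}, and it may be avoidable. We also do not know whether the trade-off in Theorem~\ref{thm:tradeoff} is tight for superconstant $\beta$, or whether our round bounds can be achieved with linear total memory and polynomial-time local computation.

\end{document}
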